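# Relax-and-Compensate with Convex Constraints: A Sharp Bound on Overestimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Relax-and-compensate solvers approximate a weighted model integral by cutting the cycles of its primal graph and fitting weights at the cuts. We determine how far the resulting estimate can exceed the truth on *convex* models, whose factors are bounded and log-concave with bounded support.

For pairwise convex models with $r$ independent cycles, the Bethe estimate is at most $2^r$ times the integral, and this constant is optimal for every $r$. On $n$ variables the worst factor is $2^{\Theta(n)}$, although $r$ can be quadratic in $n$.

The step-function weights of the ReCoIn solver do not have this guarantee: on a convex triangle they can overshoot by an exponential factor, even with exponentially many compensating literals. One extra parameter per relaxed constraint, used to match means, restores the sharp factor at every fixed point. Further examples show that convexity is needed, that underestimation is unbounded, and that compensation can turn an almost exact marginal into one that is almost entirely wrong.

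## 1 Introduction

Picture a robot that drives through a building and returns to its starting point. Each leg of the trip places a linear constraint on two consecutive positions, and the last leg closes a loop. The probability that all tolerances are met is an integral over a polytope whose constraints form a cycle.

Weighted model integration (WMI) [3] is a general language for such questions. Zeng, Morettin, Yan, Vergari and Van den Broeck [17] showed that exact WMI is #P-hard already on chains, and also at treewidth two with logarithmic diameter. They proposed the approximate solver ReCoIn. It duplicates variables until the primal graph is a tree, and then fits piecewise constant weights so that the duplicates agree. Their analysis [17, Theorem 4.3] treats one relaxed constraint whose removal disconnects the graph. It does not bound the error of cutting a cycle.

We ask how much of a guarantee can be added for cycles. For convex models there is a one-sided guarantee, and we find its exact constant:

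$$\mathsf{WMI}\ \ge\ 2^{-r}\cdot(\text{estimate after relaxing } r \text{ constraints}).$$

The estimate may be the Bethe estimate of a pairwise model. It may also come from any fixed point of a ReCoIn-type scheme that additionally matches means. The bound requires no weak coupling, attractiveness, symmetry or smoothness, and a union of triangles shows that 2 cannot be lowered. The proof views the true integral as a diagonal section of the relaxed model and compares it with coordinate sections.

Section 2 fixes definitions. Section 3 treats the Bethe estimate and Section 4 treats finitely many compensating literals. After related work in Section 5, Section 6 gives counterexamples to three natural strengthenings. Complete proofs are in Appendix A.

## 2 Background

**Notation.** We write $h$ for differential entropy and $|Q|$ for the length of an interval $Q$. Logarithms are natural. A nonnegative function is *log-concave* if its logarithm is concave, with the value $-\infty$ allowed.

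For a graph $G$, the *cycle rank* $r(G)$ is the number of edges outside a spanning forest. We write $\nu(G)$ for the largest number of vertex-disjoint cycles.

**Weighted model integration.** Each variable $X_1,\dots,X_n$ ranges over a compact interval $J_i$. The clauses and literal weights with scope $a$ are collected into one bounded measurable factor $\psi_a\ge0$, which vanishes outside $\prod_{i\in a}J_i$. The task is to compute

$$Z=\int\psi(x)\,dx,\qquad \psi(x)=\prod_a\psi_a(x_a).$$

We always assume $Z>0$. The *primal graph* joins two variables when they share a scope.

**Definition 2.1.** *(Convex model) A model is* convex *if all its factors are log-concave. It is* pairwise *if every scope has at most two variables.*

A conjunction of linear inequalities with constant or exponentiated linear weights is convex. Exact inference for convex models is #P-hard even on chains, because partial sums turn the volume of a knapsack polytope [7] into such a model.

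**Relaxation.** A *relaxation* replaces each $X_i$ by copies $X_i^0,\dots,X_i^{C_i}$, all ranging over $J_i$. Each factor that mentions $X_i$ reads one of these copies. Thus $r=\sum_iC_i$ equivalence constraints $X_i^0=X_i^c$ are dropped.

Let $F$ be the product of the factors on the enlarged box, extended by zero. Let $d_i$ be the sum of the unit vectors of the copies of $X_i$. Then

$$Z=\int F\Big(\sum_i x_id_i\Big)\,dx. \tag{1}$$

If the model is convex, $F$ is log-concave.

**Compensation.** The thresholds of $K$ compensating literals cut $J_i$ into $K+1$ *cells* of positive length. Each dropped constraint $e=(i,c)$ receives two positive functions $a_e,b_e$ that are constant on cells. The compensated density is

$$q=\frac{F}{Z^{\mathsf{rel}}}\prod_{e=(i,c)}a_e(x_i^0)\,b_e(x_i^c),$$

where $Z^{\mathsf{rel}}$ normalizes it. Put $z_e=\int_{J_i} a_eb_e$. The weights form a *fixed point* if, for every $e=(i,c)$ and every cell $Q$,

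$$\Pr\nolimits_q(X_i^0\in Q)=\Pr\nolimits_q(X_i^c\in Q)=\frac1{z_e}\int_Qa_eb_e. \tag{2}$$

The associated estimate of $Z$, due to Choi and Darwiche [5], is

$$\widehat Z=Z^{\mathsf{rel}}\Big/\prod_e z_e.$$

We compensate each constraint separately, as in [5]. When all $C_i\le1$ and copied variables have no unary factor beyond their range, (2) is exactly the ReCoIn condition [17, Eq. 2]. All our examples about ReCoIn are of this kind.

**Definition 2.2.** *(Bethe estimate [16])* Beliefs *for a pairwise model are densities $q_i$ on $J_i$ and, for each edge, $q_{ij}$ on $J_i\times J_j$. They have finite entropies, and $q_{ij}$ has marginals $q_i,q_j$. With $I_{ij}=h(q_i)+h(q_j)-h(q_{ij})$, let*

$$\mathcal B=\sum_a\mathbb E_{q_a}\log\psi_a+\sum_ih(q_i)-\sum_{ij}I_{ij},\qquad Z_B=\sup_{\text{beliefs}}e^{\mathcal B}.$$

This is the benchmark for compensation by unrestricted functions. For discrete models relaxed to a tree, $\widehat Z$ equals $e^{\mathcal B}$ at the fixed-point beliefs [5, Theorem 1].

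**Example 2.3** (Twisted cycle). *Let $\ell\ge3$ and $L\ge2$. On $[-L,L]^\ell$, with unit weights, impose*

$$|X_{j+1}-X_j|\le\tfrac12\quad(1\le j<\ell),\qquad |X_1+X_\ell|\le\tfrac12.$$

*These $\ell$ linear forms have determinant $\pm2$, so $Z\le\frac12$. We will see that compensation yields estimates of at least $1-o(1)$ as $L\to\infty$.*

## 3 On the accuracy of the Bethe estimate

Our basic inequality allows factors of any arity and any relaxation.

**Theorem 3.1.** *Let $F$ be a relaxation of a convex model. Let $q$ be a density of finite entropy on the enlarged box, under which all copies of each variable have the same mean. With $\eta_i=\max_ch(X_i^c)$,*

$$Z\ \ge\ \frac{\exp\big(\mathbb E_q\log F+h(q)-\sum_iC_i\eta_i\big)}{\prod_i(C_i+1)}.$$

*Sketch of proof.* Freeze all copies but one of each variable at their means. This gives $\prod_i(C_i+1)$ coordinate sections of $F$. Each has integral at least the numerator, under every exponential tilt about the means. The reciprocal of the least tilted integral is subadditive in each spanning vector, which carries the bound to the diagonal section (1). See Appendix A.1. ∎

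For a graph $G$, let $\kappa(G)$ be the supremum of $Z_B/Z$ over convex pairwise models with primal graph $G$.

**Definition 3.2.** *(Splitting number) A* splitting *of $G$ partitions the edges at each vertex $i$ into $k_i$ classes, so that every cycle has a vertex where its two edges lie in different classes. Isolated vertices have $k_i=1$. Let $\sigma(G)$ be the least value of $\prod_ik_i$ over all splittings.*

**Theorem 3.3.** *For every graph $G$,*

$$2^{\nu(G)}\le\kappa(G)\le\sigma(G)\le2^{r(G)}.$$

*Sketch of proof.* Disjoint twisted cycles give the lower bound. For the upper bound, each choice of one class per vertex defines a forest, on which the beliefs glue to a joint density. See Appendix A.2. ∎

On dense graphs the cycle rank is quadratic in the number of variables. A different argument shows that the overestimate is still only singly exponential.

**Theorem 3.4.** *Every graph $G$ on $n$ vertices has $\kappa(G)\le(5e)^n$.*

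*Sketch of proof.* Each edge belief certifies a parallelogram on which its factor is large on average. The relative width of this parallelogram is $e^{-I_{ij}}$. A pigeonhole argument finds a large set whose projections lie in all the parallelograms. See Appendix A.3. ∎

**Corollary 3.5.**

1. *If no two cycles of $G$ share an edge, then $\kappa(G)=2^{\nu(G)}$.*
2. *The largest $\kappa(G)$ over graphs of cycle rank $r$ is exactly $2^r$.*
3. *The largest $\kappa(G)$ over graphs on $n$ vertices lies between $2^{\lfloor n/3\rfloor}$ and $(5e)^n$.*
4. *On a graph class of bounded degree, $\kappa$ is bounded if and only if $\nu$ is bounded.*

## 4 Relax, compensate and then center

Theorem 3.1 needs the copies to have equal means, which (2) does not ensure. We therefore multiply the compensated density by

$$\prod_{e=(i,c)}\exp\big(\lambda_e(x_i^0-x_i^c)\big)$$

and include this factor in $Z^{\mathsf{rel}}$. The numbers $z_e$ and the formula for $\widehat Z$ are unchanged. The new weights are univariate and exponentiated linear. They leave the relaxed primal graph intact and belong to a weight family admitted in [17].

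A fixed point is *centered* if (2) holds for this density and $\mathbb E X_i^0=\mathbb E X_i^c$ for all $i,c$.

**Theorem 4.1.** *For every relaxation of a convex model, every $K\ge0$ and all thresholds, each centered fixed point satisfies*

$$\widehat Z\le Z\prod_i(C_i+1)\le2^rZ.$$

*The constant $2^r$ is optimal for every $r$ and $K$, however the thresholds are chosen. For $K=0$ a centered fixed point always exists: it minimizes the convex function $\lambda\mapsto Z^{\mathsf{rel}}$.*

*Sketch of proof.* At a centered fixed point, $\log\widehat Z$ is the exponent in Theorem 3.1 with each $\eta_i$ replaced by a histogram entropy that is at least as large. Twisted triangles give optimality. See Appendix A.5. ∎

Suppose, for example, that a formula $\Delta$ admits exact inference but a query $\Phi$ closes cycles in its graph. If the model of $\Delta\wedge\Phi$ is convex, any centered fixed point for it certifies

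$$\Pr\nolimits_\Delta(\Phi)\ge2^{-r}\,\widehat Z/\mathsf{WMI}(\Delta).$$

## 5 Related Work

Choi and Darwiche [5] introduced the estimate $\widehat Z$ and related it to the Bethe free energy. Zeng et al. [17] brought relaxation and compensation to algebraic constraints and assessed the accuracy on cyclic models experimentally.

The inequality $Z\ge Z_B$ is known for log-supermodular models, both binary and continuous [13], for permanents [9], and under stability conditions on polynomials [14]. It fails for convex models, by Example 2.3. In the other direction, $Z/Z_B$ has been bounded for binary pairwise models through feedback vertex sets [15], and sharply for permanents [1, 6]. Proposition 6.3 rules out such a bound for convex models.

The closest result that we know is by Johnson, Chernyak and Chertkov [10]. For walk-summable Gaussian models they express the error as a product over orbits, and on one cycle their formula already displays the factor two. Their general error bound diverges at the boundary of walk-summability. Our bounds depend only on the graph and cover all bounded log-concave factors of bounded support, including hard constraints. We know of no earlier bound for that class.

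The geometric tools descend from Busemann [4] and Ball [2]. Claim A.1 is Ball's inequality, and we include the standard proof. Claim A.2 is a log-concave counterpart of Meyer and Reisner's theorem on convex intersection bodies [11]. The device of balancing the masses on two half-lines also comes from their work. The matrix in Claim A.4 is Ulam's classical discretization of a transfer operator.

## 6 Counterexamples

We examine three possible improvements. **(Q1)** Can more compensating literals replace centering? **(Q2)** Can convexity be dropped? **(Q3)** Is there a guarantee against underestimation, or for marginals?

All three answers are negative on a triangle. Below, ReCoIn relaxes any one edge, and fixed points are counted up to rescaling $a$ and $b$. Proofs are in Appendix A.6.

**Proposition 6.1** (Q1). *Let $0<\varepsilon\le1/6$. On $[0,1]^3$, with unit weights, impose $-\varepsilon^2\le X_{j+1}-X_j\le\varepsilon$ for indices modulo 3. For any $K$ thresholds with $K+1\le1/(6\varepsilon)$, ReCoIn has a unique fixed point, and*

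$$\widehat Z\ge Z/(9\varepsilon).$$

For $\varepsilon=2^{-m}$ the instance has $O(m)$ bits. So exponentially many literals can leave an exponential overestimate, whereas one centering parameter gives $\widehat Z\le2Z$.

The next example is the usual frustrated triangle, written with real variables.

**Proposition 6.2** (Q2). *Let $0<\varepsilon<1$. On $[-1,1]^3$, with unit weights, impose $(X_i\ge0\vee X_j\ge0)\wedge(X_i\le\varepsilon\vee X_j\le\varepsilon)$ for each pair. Then $Z_B\ge Z/(12\varepsilon)$.*

**Proposition 6.3** (Q3). *Let $0<\varepsilon\le1/2$. On $[0,1]^3$, give each pair the constraint $|X_i-X_j|\le\varepsilon$ and the weight $e^{(x_i+x_j)/6}$. This convex model has $Z_B\le16e\,\varepsilon Z$.*

*Now fix $K\ge1$ thresholds in $(0,1)$, the largest being $t$, and let $X$ be the copied variable. As $\varepsilon\to0$:*

1. *The true marginal of $X$ and the uncompensated relaxed marginal of $X^0$ both converge in total variation to the density $e^x/(e-1)$.*
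2. *At the unique ReCoIn fixed point, $\Pr(X^0>t)\to1$. The true probability of $X>t$ has limit at most $2(1-t)$.*

For independent uniform thresholds, $\mathbb E(1-t)=1/(K+1)$. The limiting total variation error is therefore zero without compensation, and at least $1-2/(K+1)$ on average with it.

## 7 Conclusions

On convex models, cutting $r$ constraints inflates a centered estimate by at most $2^r$. The same holds for the Bethe estimate of a pairwise convex model of cycle rank $r$. Both constants are exact, and the examples show where the guarantee ends.

We have not proved that centered fixed points always exist for $K>0$, or that an iteration converges to them. We also leave open whether $\kappa(G)=2^{\nu(G)}$ for every graph.

## A Proofs

We use Prékopa's theorem [12]: integrating out some coordinates of a log-concave function gives a log-concave function.

### A.1 Theorem 3.1

**Claim A.1** (Ball). *Let $g$ be bounded and log-concave on $\mathbb R^2$, with bounded support. If $A=\int_0^\infty g(s,0)\,ds$ and $B=\int_0^\infty g(0,t)\,dt$ are positive, then*

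$$\int_0^\infty g(z,z)\,dz\ge\frac{AB}{A+B}.$$

*Proof.* For $p\in(0,1)$, define $s=s(p)$ and $t=t(p)$ by

$$\int_0^sg(x,0)\,dx=pA,\qquad \int_0^tg(0,y)\,dy=pB.$$

Write $\alpha=g(s,0)$ and $\beta=g(0,t)$. A univariate log-concave function is positive and continuous in the interior of its support. Hence $s,t$ are positive and $C^1$, with $s'=A/\alpha$ and $t'=B/\beta$.

Put $z=st/(s+t)$ and $\gamma=t/(s+t)$. Then $(z,z)=\gamma(s,0)+(1-\gamma)(0,t)$, so $g(z,z)\ge\alpha^\gamma\beta^{1-\gamma}$. Also $z'=\gamma^2s'+(1-\gamma)^2t'>0$. The inequalities between the weighted arithmetic, geometric and harmonic means give

$$g(z,z)\,z'\ \ge\ (\gamma A)^\gamma\big((1-\gamma)B\big)^{1-\gamma}\ \ge\ \Big(\frac1A+\frac1B\Big)^{-1}.$$

Integrate over $p$. ∎

Let $F$ be bounded and log-concave, with bounded support. For linearly independent vectors $v_1,\dots,v_n$, define

$$N_F(v_1,\dots,v_n)=\inf_{\theta\in\mathbb R^n}\int F\Big(\sum_ix_iv_i\Big)e^{\theta\cdot x}\,dx.$$

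We use the convention $1/0=\infty$.

**Claim A.2.** *If $u,v,v_2,\dots,v_n$ are linearly independent, then*

$$\frac1{N_F(u+v,v_2,\dots,v_n)}\le\frac1{N_F(u,v_2,\dots,v_n)}+\frac1{N_F(v,v_2,\dots,v_n)}.$$

*By symmetry, the same holds in each argument.*

*Proof.* Call the denominators on the right $N_u$ and $N_v$. We may assume that both are positive. Fix $\theta$, and for $\mu\in\mathbb R$ let

$$g_\mu(s,t)=e^{\theta_1s+\mu(s-t)}\int F\Big(su+tv+\sum_{i\ge2}x_iv_i\Big)e^{\sum_{i\ge2}\theta_ix_i}\,dx_2\cdots dx_n.$$

This function is bounded and log-concave, with bounded support. The number $S=\int g_\mu(z,z)\,dz$ does not depend on $\mu$. Its infimum over $\theta$ is $N_F(u+v,v_2,\dots,v_n)$.

Set

$$A_\pm=\int_0^\infty g_\mu(\pm s,0)\,ds,\qquad B_\pm=\int_0^\infty g_\mu(0,\pm t)\,dt.$$

For every $\mu$ we have $A:=A_++A_-\ge N_u$ and $B:=B_++B_-\ge N_v$.

All four half-line integrals are positive. For instance, if $A_+$ vanished for one $\mu$, it would vanish for all $\mu$. Then $A=A_-\to0$ as $\mu\to\infty$, contradicting $N_u>0$.

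As $\mu$ runs from $-\infty$ to $\infty$, the ratio $A_+/A_-$ moves continuously from $0$ to $\infty$, while $B_+/B_-$ moves from $\infty$ to $0$. Choose $\mu$ where they agree. Then $A_+=pA$ and $B_+=pB$ for a common $p\in(0,1)$. Claim A.1, applied in the positive and negative quadrants, gives

$$S\ge p\,\frac{AB}{A+B}+(1-p)\,\frac{AB}{A+B}\ge\Big(\frac1{N_u}+\frac1{N_v}\Big)^{-1}.$$

Take the infimum over $\theta$. ∎

**Claim A.3.** *Let $F$ be as above, on $\mathbb R^n\times\mathbb R^r$. Let $(U,W)$ have mean zero and a density $q$ of bounded support and finite entropy. If $u_1,\dots,u_n$ are the unit vectors of the first block, then*

$$\mathbb E\log F(U,W)+h(q)-\sum_{j=1}^rh(W_j)\le\log N_F(u_1,\dots,u_n).$$

*Proof.* We may assume $\mathbb E\log F>-\infty$. All marginal entropies are finite, because the support is bounded and $h(q)$ is finite.

Fix $\theta$ and let $H(w)=\int F(u,w)e^{\theta\cdot u}du$. This function is log-concave, and $H(W)>0$ almost surely. The relative entropy of $q$ with respect to the density $q_W(w)F(u,w)e^{\theta\cdot u}/H(w)$ is nonnegative. Since $\mathbb EU=0$, this says

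$$\mathbb E\log F+h(q)-h(W)\le\mathbb E\log H(W).$$

By Jensen's inequality the right side is at most $\log H(0)$. Use $h(W)\le\sum_jh(W_j)$ and take the infimum over $\theta$. ∎

*Proof of Theorem 3.1.* Translate each variable, together with its copies, so that all means are zero. Let $V$ be the numerator in the theorem, and let $u_i^c$ be the unit vector of $X_i^c$.

For any choice $(c_1,\dots,c_n)$, apply Claim A.3 with $U=(X_i^{c_i})_i$. The vector $W$ contains $C_i$ copies of $X_i$, so

$$N_F(u_1^{c_1},\dots,u_n^{c_n})\ge V.$$

Now expand $d_i=\sum_cu_i^c$, one argument at a time. By (1) and Claim A.2,

$$\frac1Z\le\frac1{N_F(d_1,\dots,d_n)}\le\sum_{c_1,\dots,c_n}\frac1{N_F(u_1^{c_1},\dots,u_n^{c_n})}\le\frac{\prod_i(C_i+1)}V.\qquad∎$$

### A.2 Theorem 3.3

**The bound $\sigma\le2^{r(G)}$.** Fix a spanning forest. Give each remaining edge a class of its own at one endpoint, and let the other edges at each vertex share a class. Every cycle contains a remaining edge, so this is a splitting. Each remaining edge at most doubles $\prod_ik_i$.

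**The bound $\kappa\le\sigma$.** An isolated vertex contributes the factor $\int\psi_i$ to $Z$. It contributes at most that factor to $e^{\mathcal B}$, by nonnegativity of relative entropy. So assume there are no isolated vertices. Absorb each unary factor into an incident edge factor, which changes neither $Z$ nor $\mathcal B$.

Fix beliefs, translated to have mean zero, and fix a splitting. Let $F$ be the relaxation in which every edge has its own copies of both endpoints. For a class $E$ at vertex $i$, let $\mathbf 1_{i,E}$ be the sum of the unit vectors of the corresponding copies of $X_i$. Since $d_i=\sum_E\mathbf 1_{i,E}$, Claim A.2 gives

$$\frac1Z\le\sum_{E_1,\dots,E_n}\frac1{N_F(\mathbf 1_{1,E_1},\dots,\mathbf 1_{n,E_n})}. \tag{3}$$

Fix one term. Define a second relaxation $F'$ in which $X_i^0$ serves all edges of $E_i$, and every other edge at $i$ has its own copy of $X_i$. Setting these extra copies to zero shows that the denominator in (3) equals $N_{F'}(u_1^0,\dots,u_n^0)$.

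The primal graph of $F'$ is a forest. Indeed, the extra copies are leaves, so a cycle would use two edges of $E_i$ at each of its vertices $i$. A splitting excludes this.

The beliefs therefore define a Markov density $q$ on this forest. If $C_i$ counts the extra copies in $F'$, then

$$h(q)=\sum_i(C_i+1)h(q_i)-\sum_{ij}I_{ij}.$$

Hence $\mathcal B=\mathbb E_q\log F'+h(q)-\sum_iC_ih(q_i)$. By Claim A.3, the denominator is at least $e^{\mathcal B}$. The sum (3) has $\prod_ik_i$ terms, so $e^{\mathcal B}\le Z\prod_ik_i$.

**The bound $\kappa\ge2^\nu$.** Give all variables the range $[-L,L]$, and put Example 2.3 on $\nu(G)$ disjoint cycles. Every other edge receives the vacuous clause $X_i+X_j\le2L$ and a product belief. Vertices outside the cycles receive uniform beliefs and contribute $2L$ to both $Z$ and $e^{\mathcal B}$.

On each cycle edge, take the uniform belief on its feasible strip, whose area is $2L-\frac14$. All these beliefs have the same even marginal, with entropy at most $\log 2L$. A cycle of length $\ell$ thus contributes

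$$\sum_{ij}h(q_{ij})-\sum_ih(q_i)\ge\ell\log\Big(1-\frac1{8L}\Big)$$

to $\mathcal B$, and a factor at most $\frac12$ to $Z$. Let $L\to\infty$. ∎

### A.3 Theorem 3.4

Fix beliefs with $\mathcal B>-\infty$. An affine change of one variable multiplies $Z$ and $e^{\mathcal B}$ by the same number. We may therefore assume that each $q_i$ has mean zero and entropy $\log(2e)$.

**Step 1: a convex set for each factor.** For a scope $a$, let $X\sim q_a$ and define

$$S_a=\big\{\mathbb E[s(X)X]\ :\ s\text{ measurable},\ |s|\le1,\ \mathbb E s(X)=0\big\}.$$

This set is convex and symmetric. It is compact, by weak-* compactness of the set of admissible $s$.

If $z=\mathbb E[s(X)X]\in S_a$, then $(1\pm s)q_a$ are probability densities with means $\pm z$. Applying Jensen's inequality to both and adding gives

$$\log\psi_a(z)+\log\psi_a(-z)\ge2\,\mathbb E_{q_a}\log\psi_a. \tag{4}$$

For $\theta\ne0$, let $m$ be a median of $\theta\cdot X$ and take $s=\operatorname{sign}(\theta\cdot X-m)$. The Laplace law maximizes entropy for a given absolute deviation, so

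$$\max_{z\in S_a}\theta\cdot z\ \ge\ \mathbb E|\theta\cdot X-m|\ \ge\ \frac{e^{h(\theta\cdot X)}}{2e}. \tag{5}$$

For a unary scope this shows $S_a\supseteq[-1,1]$.

**Step 2: a parallelogram for each edge.** For $a=\{i,j\}$, put $\delta_a=e^{-I_{ij}}\le1$. If $\theta_i\neq0$, conditioning on $X_j$ gives

$$h(\theta\cdot X)\ge\log|\theta_i|+\log(2e)-I_{ij}.$$

The same holds with $i$ and $j$ exchanged. By (5), the support function of $S_a$ is at least $\delta_a\|\theta\|_\infty$. Hence $S_a$ contains $(\pm\delta_a,0)$ and $(0,\pm\delta_a)$.

Taking $\theta=(1,0)$ in (5) shows that $S_a$ also contains a point of sup norm at least 1. After scaling this point, and possibly negating it or exchanging the two coordinates, we obtain a point $(1,t_a)\in S_a$ with $|t_a|\le1$. By convexity,

$$S_a\supseteq\Big\{(x_i,x_j):\ |x_i|\le\tfrac15,\ \ |x_j-t_ax_i|\le\tfrac45\delta_a\Big\}. \tag{6}$$

**Step 3: pigeonhole.** On the cube $[-\frac15,\frac15]^n$, the form $x_j-t_ax_i$ takes values in $[-\frac25,\frac25]$. Cut this interval into $\lceil1/(2\delta_a)\rceil\le1/\delta_a$ equal pieces. Each has length at most $\frac85\delta_a$.

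Doing so for all edges divides the cube into at most $\prod_a\delta_a^{-1}$ convex regions. One region $R$ has volume at least $(2/5)^n\prod_a\delta_a$.

The set $P=(R-R)/2$ is symmetric and lies in the cube. The Brunn–Minkowski inequality gives $\operatorname{vol}P\ge\operatorname{vol}R$. By (6), every $z\in P$ has $z_a\in S_a$ for all scopes $a$. Using (4),

$$Z\ge\int_P\sqrt{\psi(z)\psi(-z)}\,dz\ge\Big(\frac25\Big)^n\exp\Big(\sum_a\mathbb E\log\psi_a-\sum_{ij}I_{ij}\Big)=(5e)^{-n}e^{\mathcal B}.\qquad∎$$

### A.4 Corollary 3.5

**Item 1.** Root each component. Each cycle is a block, so it has a unique vertex nearest the root, which we call its top.

Choose a cycle whose top is farthest from the root. A cycle meeting it at any other vertex would have that vertex as a more distant top. So every cycle meeting the chosen one contains its top. Discard these cycles and repeat with those that remain.

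The chosen cycles are disjoint, so there are at most $\nu(G)$ of them, and their tops meet every cycle. At each such top, form two classes that separate the two edges of every cycle through it. This is possible because the cycles share no edges. Use one class elsewhere. Then $\sigma(G)\le2^{\nu(G)}$, and Theorem 3.3 gives equality.

**Items 2 and 3.** The upper bounds are Theorems 3.3 and 3.4. The lower bounds follow from Theorem 3.3 applied to disjoint triangles.

**Item 4.** The Erdős–Pósa theorem [8] gives a function $f$ such that every graph has a set of at most $f(\nu)$ vertices meeting all cycles. Use singleton classes at those vertices and one class elsewhere. If all degrees are at most $d\ge1$, then $2^\nu\le\kappa\le d^{f(\nu)}$. ∎

### A.5 Theorem 4.1

**Upper bound.** At a centered fixed point, $q$ is bounded with bounded support, so its entropy is finite. Take the expectation of $\log q$. The terms containing $\lambda$ vanish, leaving

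$$\log Z^{\mathsf{rel}}=\mathbb E\log F+h(q)+\sum_{e=(i,c)}\big[\mathbb E\log a_e(X_i^0)+\mathbb E\log b_e(X_i^c)\big].$$

For a copied variable, let $p_Q=\Pr(X_i^0\in Q)$ and

$$H_i=-\sum_Qp_Q\log\big(p_Q/|Q|\big).$$

By (2), the product $a_eb_e$ equals $z_ep_Q/|Q|$ on $Q$. The bracket is therefore $\log z_e-H_i$, and

$$\log\widehat Z=\mathbb E\log F+h(q)-\sum_iC_iH_i.$$

Among densities with given cell probabilities, the step function has the largest entropy. Thus $H_i\ge\eta_i$, and Theorem 3.1 applies. Finally, $C_i+1\le2^{C_i}$.

**Existence for $K=0$.** Take $a_e=b_e=1$, so that (2) is automatic. Since $Z>0$, the convex set $\{\psi>0\}$ has an interior point. Each factor is positive near the projection of this point. Hence $F$ is bounded below by a positive constant near the corresponding diagonal point.

On that neighborhood the differences $x_i^0-x_i^c$ fill a neighborhood of $0\in\mathbb R^r$. So $Z^{\mathsf{rel}}\to\infty$ as $|\lambda|\to\infty$, and a minimizer exists. The vanishing of the gradient there says that the means agree.

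**Fixed points on a triangle.** Relaxing one edge of a triangle gives a path from $X^0$ to $X^1$. Let $T(x,x')$ be the integral of $F$ over the two inner variables. For cells $Q_0,\dots,Q_K$, put

$$M_{kl}=\int_{Q_k\times Q_l}T,\qquad D=\operatorname{diag}(|Q_k|),\qquad\widetilde M=D^{-1/2}MD^{-1/2}.$$

**Claim A.4.** *If $M$ is irreducible, then (2) with $\lambda=0$ has a unique solution up to scaling. Its estimate $\widehat Z$ is the Perron eigenvalue of $\widetilde M$, so $\widehat Z\ge\max_kM_{kk}/|Q_k|$.*

*If $M$ is also symmetric, then $a\propto b$, the cell probabilities are the squared entries of the unit Perron vector of $\widetilde M$, and $\widehat Z\ge\sum_{k,l}M_{kl}\big/\sum_k|Q_k|$.*

*Proof.* View $a,b$ as positive vectors, so that $\widehat Z=a^\top Mb/a^\top Db$. Cancelling $a_k$ and $b_k$ turns (2) into

$$Mb=\widehat ZDb,\qquad M^\top a=\widehat ZDa.$$

Thus $D^{1/2}b$ and $D^{1/2}a$ are positive right and left eigenvectors of $\widetilde M$, and the Perron–Frobenius theorem applies. The cell probabilities are proportional to $a_kb_k|Q_k|$. The last bound is the Rayleigh quotient at $D^{1/2}\mathbf 1$. ∎

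**Optimality.** Take Example 2.3 with $\ell=3$. Let $T_0$ be the kernel of a path with three constraints of the form $|y-x|\le\frac12$. Negating the variables beyond the twisted edge gives $T(x,x')=T_0(x,-x')$. Since $T_0$ is symmetric and $T_0(-x,-x')=T_0(x,x')$, the kernel $T$ is symmetric.

The kernel $T$ is positive near $(t,-t)$ whenever $|t|<L$. So two adjacent cells with common endpoint $t$ are both linked in $M$ to a cell whose closure contains $-t$. Hence $M$ is irreducible for all thresholds.

By Claim A.4 there is a fixed point with $a=b$. The two copies then have the same law, so this fixed point is centered, with $\lambda=0$. For $|x|\le L-\frac32$ we have $\int T(x,x')\,dx'=1$. Therefore

$$\widehat Z\ge1-\frac3{2L},\qquad Z\le\frac12.$$

Both quantities multiply over $r$ disjoint triangles. Let $L\to\infty$. ∎

### A.6 Propositions 6.1–6.3

In Propositions 6.1 and 6.3, $T$ is positive near $(t,t)$ for every $t\in(0,1)$. Adjacent cells are thus linked in both directions, so $M$ is irreducible and Claim A.4 applies.

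*Proof of Proposition 6.1.* The three increments are at least $-\varepsilon^2$ and sum to zero. Two of them therefore range within a triangle of area $9\varepsilon^4/2$. Hence $0<Z\le9\varepsilon^4/2$.

Some cell $Q_k$ has length at least $6\varepsilon$. Orient the relaxed path in the cyclic order. Start it in $Q_k$ at distance at least $3\varepsilon$ from the right endpoint, and choose its three increments in $[0,\varepsilon]$. The path is feasible and stays in $Q_k$. Thus

$$M_{kk}\ge(|Q_k|-3\varepsilon)\,\varepsilon^3\ge|Q_k|\,\varepsilon^3/2,$$

and $\widehat Z\ge\varepsilon^3/2\ge Z/(9\varepsilon)$. ∎

*Proof of Proposition 6.2.* At most one variable is negative and at most one exceeds $\varepsilon$. So some variable lies in $[0,\varepsilon]$, which gives $Z\le12\varepsilon$. The cube $[0,\varepsilon]^3$ is feasible, so $Z>0$.

Let each $q_{ij}$ be uniform on $\{x_ix_j<0\}$. These beliefs satisfy the constraints and have uniform marginals. All edge and vertex entropies equal $\log2$, so $\mathcal B=0$ and $Z_B\ge1$. ∎

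*Proof of Proposition 6.3.* The total weight lies in $[1,e]$. Points with $x_1\le1-\varepsilon$ and $x_2,x_3\in[x_1,x_1+\varepsilon]$ are feasible, so $Z\ge\varepsilon^2/2$.

For beliefs with $\mathcal B>-\infty$, the entropy terms of $\mathcal B$ sum to

$$h(X_2\mid X_1)+h(X_3\mid X_2)+h(X_1\mid X_3)\le3\log(2\varepsilon),$$

where each term is computed from its edge belief. Hence $Z_B\le8e\,\varepsilon^3\le16e\,\varepsilon Z$.

Fix $x\in(0,1)$ and let $\varepsilon\to0$. The unnormalized true marginal at $x$, divided by $3\varepsilon^2$, tends to $e^x$. So does $(2\varepsilon)^{-3}\int T(x,x')\,dx'$. Both expressions are bounded by $e$, and dominated convergence proves item 1.

Since $T(x,x')=0$ for $|x-x'|>3\varepsilon$, the same limit gives

$$(2\varepsilon)^{-3}\,\widetilde M\ \longrightarrow\ \operatorname{diag}\Big(\frac1{|Q_k|}\int_{Q_k}e^x\,dx\Big).$$

The entry of the last cell $(t,1]$ is strictly the largest. Since $\widetilde M$ is symmetric, its unit Perron vector converges to the last coordinate vector. Claim A.4 gives $\Pr(X^0>t)\to1$. The true probability tends to $(e-e^t)/(e-1)\le2(1-t)$. ∎
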